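\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\setlist[enumerate]{label=(\roman*),itemsep=0pt,topsep=2pt}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E^{*}}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\y}{\mathbf y}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathbf e}
\newcommand{\h}{\mathbf h}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\T}{\mathbf T}
\newcommand{\X}{\mathbf X}
\newcommand{\bL}{\mathbf L}
\newcommand{\bS}{\mathbf S}
\newcommand{\bH}{\mathbf H}
\newcommand{\bR}{\mathbf R}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\ga}{\boldsymbol\gamma}
\newcommand{\Ga}{\boldsymbol\Gamma}
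\newcommand{\ep}{\boldsymbol\varepsilon}

\title{Exact Conditions for Uniqueness and Identification\\ under Asymmetric Peer Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent People may react differently to friends who do more than they do and to friends who do less. Houndetoungan and Lambotte (2026) model this behavior as a network game. They prove uniqueness of equilibrium under a contraction condition, and identification under a rank condition that involves equilibrium expectations and fails in complete groups of equal size. We replace both hypotheses with necessary and sufficient conditions. Uniqueness for all link weights depends on the graph only through the lengths of its cycles, and it extends to bounded actions. If one relevant covariate is unbounded, the difference between the two peer effects is identified on every network in which everyone has a friend. When the two effects differ, all parameters are identified if and only if the network is not simply a collection of disjoint pairs. Asymmetry thus resolves the reflection problem. We show that the unbounded covariate cannot be dropped, but that it can be exchanged for a smoothness condition, under which the peer effects are identified without any exogeneity assumption.
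\end{abstract}

\section{Introduction}

A structural model of peer effects must predict behavior unambiguously, and its parameters must be recoverable from data. For the linear-in-means model both requirements are well understood. In particular, endogenous and contextual effects cannot be separated when people interact in complete groups of a common size, a version of the reflection problem of \citet{manski}. Identification needs intransitive friendships or variation in group size \citep{lee,bdf}.

Less is known when the influence of a friend depends on how she compares with the individual. \citet{hl}, henceforth HL, propose a conformity game with one parameter, $\beta^l$, for friends with lower outcomes and another, $\beta^h$, for friends with higher outcomes. They find that the two differ for several adolescent behaviors. Their analysis rests on two theorems. The equilibrium is unique if both parameters exceed $-1/2$ (their Proposition~1). The parameters are identified if, among other things, a matrix containing conditional expectations of equilibrium outcomes has full rank (their Proposition~3). This rank condition includes the network requirement of the linear model and adds to it. HL argue that the additional part is plausible, but give no primitive conditions for it.

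In this paper, we sharpen both theorems into characterizations. For equilibrium, we give a condition on the cycle lengths of the friendship graph that is necessary and sufficient for uniqueness under all link weights (Proposition~\ref{p:eq}). We then determine the exact set of parameters for which the conclusion of HL holds on every network. On undirected networks with moderate asymmetry, only the average of the two parameters needs to exceed $-1/2$ (Proposition~\ref{p:regions}). These results allow actions to be bounded.

Our main result concerns identification (Proposition~\ref{p:id}). We keep the moment condition of HL and suppose that one relevant covariate, which may be discrete, is unbounded. Then $\beta^h-\beta^l$ is identified whatever the pattern of friendships. If $\beta^l\ne\beta^h$, all parameters are identified exactly when, with positive probability, someone has a friend who has a friend other than herself. Neither of the identifying restrictions of HL is needed, and complete groups of three suffice. Some assumption on the covariates or the errors is unavoidable: with bounded covariates, identification fails on every network for some error distribution (Proposition~\ref{p:bounded}). If productivities have a smooth density, the same network condition is again necessary and sufficient, even with endogenous links and correlated effects (Proposition~\ref{p:smooth}).

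The paper adds to work on nonlinear peer effects \citep{bruz,hhs,tchuente}, where uniqueness is typically obtained by contraction and identification from high-level relevance conditions. In the rank-dependent model of \citet{hhs}, for instance, the rank condition is stated in terms of conditional expectations that have no closed form. The idea that nonlinearity can break the reflection problem is not new \citep{brock}, and neither is the use of large covariate values to prove identification \citep{chamberlain,tamer}. Our contribution is to find the exact set of networks on which the nonlinearity of HL suffices. The smoothness argument is related to the bunching approach of \citet{saez} and, more closely, to \citet{kivva}, who identify injective piecewise affine maps up to an affine transformation when the latent variables follow a Gaussian mixture.

The equilibrium analysis builds on the classical connection between positive principal minors and global invertibility \citep{gale,fujisawa}. It has been applied to simultaneous equations by \citet{glm} and to network games by \citet{naghizadeh} and \citet{parise}. Part (i) of Proposition~\ref{p:eq} is an instance of that theory. What is new is the explicit solution of the resulting inequalities, for which we use the determinant expansion behind the matrix-tree theorem \citep[see][]{zeilberger}.

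Section~\ref{s:micro} studies the game and Section~\ref{s:econ} studies identification. Section~\ref{s:concl} discusses what remains open. All proofs are in the Appendix.

\section{Microfoundations}\label{s:micro}

There are $n\ge2$ individuals, indexed by $N=\{1,\dots,n\}$. A \emph{network} is a nonnegative matrix $\G=[g_{ij}]$ with zero diagonal and row sums at most one. If $g_{ij}>0$, we call $j$ a friend of $i$ and $i\to j$ a link. An individual without friends is \emph{isolated}. The network is \emph{row-normalized} if each row sum is zero or one. It is \emph{undirected} if $g_{ij}=w_{ij}/d_i$ with $w_{ij}=w_{ji}$ and $d_i>0$. We write $\e_i$ for the $i$-th unit vector and $t^+=\max\{t,0\}$.

\subsection{Asymmetric Preferences}

Individual $i$ has productivity $\alpha_i$ and chooses $y_i$ in a nonempty closed interval $Y_i$, which may be a single point or unbounded. HL consider \emph{unrestricted} actions, $Y_i=\R$. Their utility function is
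\[
U_i(\y)=\alpha_iy_i-\frac{y_i^2}{2}-\frac12\sum_{j}g_{ij}\Big(\beta^l[(y_i-y_j)^+]^2+\beta^h[(y_j-y_i)^+]^2\Big).
\]
It is convenient to separate the average peer effect from the asymmetry. Define
\[
\beta=\frac{\beta^l+\beta^h}{2},\quad \delta=\frac{\beta^l-\beta^h}{2},\quad
(\bL\y)_i=\sum_jg_{ij}(y_i-y_j),\quad S_i(\y)=\sum_jg_{ij}|y_i-y_j|.
\]
Then $\partial U_i/\partial y_i=\alpha_i-F_i(\y)$, where
\begin{equation}\label{e:F}
\F(\y)=(\I+\beta\bL)\y+\delta\,\bS(\y).
\end{equation}
The first term is linear in $\y$ and the second is even.

\subsection{Equilibrium}

\begin{assumption}\label{a:concave}
$\beta^l>-1$ and $\beta^h>-1$.
\end{assumption}

The function $F_i$ is continuous and piecewise linear in $y_i$, with slopes at least $1+\min\{0,\beta^l,\beta^h\}$. Assumption~\ref{a:concave} therefore makes $U_i$ strictly concave in $y_i$. We call the game \emph{well posed} on $\G$ if it has exactly one pure Nash equilibrium for every $\al\in\R^n$ and every choice of $Y_1,\dots,Y_n$.

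For a strict ranking $\sigma$ of the individuals, let $\mathcal C_\sigma$ be the open cone of profiles ordered according to $\sigma$. Put $\beta^\sigma_{ij}=\beta^l$ if $j$ ranks below $i$ and $\beta^\sigma_{ij}=\beta^h$ otherwise. On the closure of $\mathcal C_\sigma$ we have $\F(\y)=\J_\sigma\y$, where row $i$ of $\J_\sigma$ is $\e_i'+\sum_jg_{ij}\beta^\sigma_{ij}(\e_i-\e_j)'$. Finally, let
\[
\lambda_l=\frac{\beta^l}{1+\beta^l},\qquad \lambda_h=\frac{\beta^h}{1+\beta^h}.
\]
Cycles are directed and do not repeat individuals. A mutual friendship is a cycle of length two.

\begin{proposition}\label{p:eq}
Let Assumption~\ref{a:concave} hold.
\begin{enumerate}
\item The game is well posed on $\G$ if and only if all principal minors of all the matrices $\J_\sigma$ are positive.
\item Let $\mathcal D$ be a directed graph on $N$ without loops. The game is well posed on every network whose links belong to $\mathcal D$ if and only if
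\begin{equation}\label{e:cycle}
\lambda_l^{\,r}\lambda_h^{\,s}<1\quad\text{for all integers $r,s\ge1$ such that $\mathcal D$ has a cycle of length $r+s$.}
\end{equation}
If \eqref{e:cycle} fails, then for some such network and some $\al$ the unrestricted game has a continuum of equilibria.
\end{enumerate}
\end{proposition}

Appendix~\ref{x:eq} contains the proof. Each principal minor is an average over simpler networks in which everyone follows at most one friend, and in such networks feedback travels only around cycles. Along a cycle, the ranking must fall at least once and rise at least once. This is why both exponents in \eqref{e:cycle} are positive, and why a weak response in one direction can offset a strong response in the other. For example, if the only cycles are mutual friendships, \eqref{e:cycle} reduces to $\beta^l+\beta^h>-1$.

The next result gives conditions that do not depend on the size of the network.

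\begin{proposition}\label{p:regions}\leavevmode
\begin{enumerate}
\item The unrestricted game has exactly one equilibrium for every $n$, every row-normalized weighted network, and every $\al$ if and only if
\begin{enumerate}[label=(\alph*)]
\item $\beta^l\ge-1/2$ and $\beta^h\ge-1/2$, with at least one strict inequality, or
\item one of the two parameters is zero and the other exceeds $-1$.
\end{enumerate}
In these cases the game is well posed on every network.
\item Let Assumption~\ref{a:concave} hold and let $|\beta^h-\beta^l|\le1$. The game is well posed on every undirected network if and only if $\beta^l+\beta^h>-1$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{x:regions}. By part (i), if nothing is known about the network, the region of HL can be enlarged only by a set of measure zero. The substantial gains come from the structure of the graph, as in part (ii) and in \eqref{e:cycle}.

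These conclusions are beyond the reach of diagonal dominance and positive definiteness, which make every convex combination of the $\J_\sigma$ nonsingular. To see this, take a directed cycle of four individuals with $\beta^l=-2/3$ and $\beta^h=0$. The game is well posed. Yet the four matrices $\J_\sigma$ with exactly one upward link average to $\I-\bL/2$, which is singular.

\section{Econometric Framework}\label{s:econ}

Following HL, we consider many independent networks of bounded size and unrestricted actions. Identification is then a property of the joint distribution of $(\y,\X,\G)$ in a single network, where the rows of $\X$ are the individual covariates. We write $\E$ for expectation conditional on $(\X,\G)$.

\subsection{Econometric Model}

Outcomes solve $\F(\y)=\al$, and productivities are
\begin{equation}\label{e:alpha}
\al=c\one+\X\ga_1+\G\X\ga_2+\ep=\bR\ga+\ep,
\end{equation}
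where $\bR=[\one,\X,\G\X]$ and $\ga=(c,\ga_1',\ga_2')'$.

\begin{assumption}\label{a:data}\leavevmode
\begin{enumerate}
\item $(\beta^l,\beta^h)$ belongs to a known open set $\mathcal B\subseteq(-1,\infty)^2$. With probability one, the game is well posed on $\G$ at every point of $\mathcal B$.
\item $\G\one=\one$ almost surely.
\item $\E\ep=\zero$, and no vector $\boldsymbol\rho\ne\zero$ satisfies $\bR\boldsymbol\rho=\zero$ almost surely.
\end{enumerate}
\end{assumption}

The identification theorem of HL maintains all three parts, with $\mathcal B=(-1/2,\infty)^2$. A parameter vector is \emph{observationally equivalent} to the true one if, together with some error of conditional mean zero, it generates the same distribution of $(\y,\X,\G)$. A function of the parameters is \emph{identified} if it takes the same value at all such vectors.

\subsection{Identification}

Let $\check\y=(\bS(\y)-\bL\y)/2$. In addition to Assumption~\ref{a:data}, HL require that $\lambda_l\ga_1+\ga_2\neq\zero$ and that the columns of
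\begin{equation}\label{e:HL}
[\,\E\check\y,\ \G\E\check\y,\ \one,\ \X,\ \G\X,\ \G^2\X\,]
\end{equation}
be linearly independent. In complete groups of size $k$ with equal weights, $(k-1)\G^2=\I+(k-2)\G$, so the second requirement fails.

The model is linear in $(\beta,\delta,\ga)$. Lemma~\ref{l:rank} deduces that identification is equivalent to linear independence of the columns of the smaller matrix
\begin{equation}\label{e:W}
\mathbf W=[\,\E\bL\y,\ \E\bS(\y),\ \one,\ \X,\ \G\X\,].
\end{equation}
Being necessary, this condition holds whenever those of HL do. It still involves equilibrium expectations, however, and the difficulty is to decide when it is true. We do so under the following primitive conditions. Let $\x$ be the first column of $\X$, and let $Z$ collect $\G$ and the other columns. The effect of $\x$ on $\al$ is the matrix $\Ga=\gamma_{1,1}\I+\gamma_{2,1}\G$.

\begin{assumption}\label{a:support}\leavevmode
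\begin{enumerate}
\item Almost surely, the support of $\x$ given $Z$ contains $\mathcal X^n$ for some unbounded set $\mathcal X\subseteq\R$.
\item $\bL\Ga\ne\zero$ with positive probability.
\item $\E\|\ep\|$ is bounded.
\end{enumerate}
\end{assumption}

Part (i) admits counts, as well as variables that are unbounded on one side only. Part (ii) says that $\x$ can move the productivity of someone relative to the average of her friends. In complete groups of size $k$ it means $\gamma_{2,1}\ne(k-1)\gamma_{1,1}$. Part (iii) follows from the variance bound that HL use for estimation. Errors may be heteroskedastic, discrete, and dependent within a network.

A \emph{chain} is a pair of links $k\to i\to j$ among three distinct individuals. In contrast to an intransitive triad, it does not matter whether $j$ is a friend of $k$. When $\G\one=\one$, the only networks without a chain are disjoint unions of mutual pairs.\footnote{Suppose there is no chain and take a link $k\to i$. Individual $i$ has a friend, and that friend can only be $k$. The same argument applied to $i\to k$ shows that $i$ is the only friend of $k$.}

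\begin{proposition}\label{p:id}
Let Assumptions~\ref{a:data} and~\ref{a:support} hold.
\begin{enumerate}
\item The asymmetry $\beta^h-\beta^l$ is identified.
\item If $\beta^l\ne\beta^h$, then $(\beta^l,\beta^h,c,\ga_1,\ga_2)$ is identified if and only if $\G$ contains a chain with positive probability.
\item If $\beta^l=\beta^h$, then the parameter vector is identified if and only if it is identified in the linear-in-means submodel that imposes this equality.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{x:id}, has two parts. Since the equilibrium is Lipschitz and positively homogeneous in $\al$, a linear relation among the columns of $\mathbf W$ must also hold in a noiseless game. We then raise and lower the covariate of a single individual in that game. A maximum principle shows that the two responses are compatible with a linear relation only in disjoint pairs.

A complete group of three conveys the intuition. If $y_1>y_2>y_3$, then \eqref{e:F} gives
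\[
y_1-y_2=\frac{\alpha_1-\alpha_2}{1+\beta^l+\beta^h/2},\qquad
y_2-y_3=\frac{\alpha_2-\alpha_3}{1+\beta^l/2+\beta^h}.
\]
The group's mean outcome equals its mean productivity minus $\delta$ times the mean absolute gap, which reveals $\delta$. If $\delta\ne0$, the upper and lower gaps are scaled by different factors, and their ratio reveals $\beta$. A pair has only one gap, whose scaling cannot be told apart from a contextual effect.

Large values of $\x$ serve only to establish the rank condition. With finite second moments, the conclusion is that $\mathbb E(\mathbf W'\mathbf W)$ is nonsingular. Hence $\mathbf W$ is a relevant instrument matrix in the linear equation $\y=-\beta\bL\y-\delta\bS(\y)+\bR\ga+\ep$, and the corresponding moment conditions use the whole population. Nevertheless, unboundedness cannot be deleted from Assumption~\ref{a:support}, however rich the network.

\begin{proposition}\label{p:bounded}
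Let $\mathcal B=(-1/2,\infty)^2$. Fix any parameter vector and any distribution of $(\X,\G)$ such that $\X$ is bounded and $\G\one=\one$. There is a bounded error with $\E\ep=\zero$ under which $\beta^h-\beta^l$ is not identified.
\end{proposition}

The construction is in Appendix~\ref{x:bounded}. It implies that no condition on the network alone can guarantee the independence of the columns of \eqref{e:HL}.

\subsection{Identification without Exogeneity}

If covariates are bounded or absent, one can restrict the distribution of productivities instead. In this subsection we do not impose \eqref{e:alpha}.

\begin{assumption}\label{a:smooth}
For almost every $(\X,\G)$:
\begin{enumerate}
\item $\al$ has a conditional density $f$ that is continuously differentiable on $\R^n$;
\item $f$ is not constant on any line segment.
\end{enumerate}
\end{assumption}

Both parts hold if $\al=\boldsymbol\zeta+\boldsymbol\eta$, where, given $(\X,\G)$, the vector $\boldsymbol\eta$ is a nondegenerate Gaussian independent of $\boldsymbol\zeta$. Indeed, $f$ is then positive and real analytic, and it vanishes at infinity, so it cannot be constant on a segment. The vector $\boldsymbol\zeta$ is arbitrary. It may include network fixed effects and unobserved traits that determine friendships.

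Here $(\tilde\beta^l,\tilde\beta^h)\in\mathcal B$ is observationally equivalent to the true pair if it generates the distribution of $(\y,\X,\G)$ from some productivities satisfying Assumption~\ref{a:smooth}(i). Part (ii) is required only of the true density.

\begin{proposition}\label{p:smooth}
Let Assumptions~\ref{a:data}(i) and~\ref{a:smooth} hold.
\begin{enumerate}
\item If $\beta^l\ne\beta^h$ and $\G$ contains a chain with positive probability, then $(\beta^l,\beta^h)$ is identified. Isolated individuals are allowed.
\item If $\G\one=\one$ almost surely, then $\beta^h-\beta^l$ is always identified, and the two conditions in (i) are also necessary for identification of $(\beta^l,\beta^h)$.
\end{enumerate}
\end{proposition}

Appendix~\ref{x:smooth} gives the proof. Asymmetry produces jumps or kinks in the density of outcomes where two friends tie, and smooth confounders cannot produce them. Once the peer effects are known, so is $\al=\F(\y)$. If \eqref{e:alpha} and Assumption~\ref{a:data}(iii) hold, $\ga$ is then identified as well, even with binary covariates. Differentiability cannot be weakened to continuity.\footnote{In a complete group with equal weights, $\det\J_\sigma$ does not depend on $\sigma$. For any other parameter value, with map $\tilde\F$, the density of $\tilde\F(\y)$ is therefore a constant multiple of the continuous function $f\circ\F\circ\tilde\F^{-1}$.}

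\section{Conclusion}\label{s:concl}

Under the conditions of HL, the asymmetric model needs more from the network than the linear-in-means model does. Given an unbounded covariate or smooth heterogeneity, it needs less: two consecutive links among three people are enough whenever the asymmetry is present. Uniqueness of equilibrium also has an exact description in terms of the graph.

Several questions remain. We do not show that best-response dynamics converge outside the contraction region. Proposition~\ref{p:id}, like the theorem it sharpens, is proved without isolated individuals or network fixed effects, and it does not measure the strength of the instruments. Proposition~\ref{p:smooth} permits both features but does not supply an estimator. Finally, with discrete outcomes and bounded covariates, as in the application of HL, neither proposition applies literally. The rank of \eqref{e:W} must then be assessed from the data, as Proposition~\ref{p:bounded} explains.

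\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:eq}}\label{x:eq}

We begin with a formula for the principal minors. Write $\J_\sigma[A]$ for the principal submatrix indexed by $A\subseteq N$, with determinant one if $A$ is empty. Put $g_{i0}=1-\sum_{j\in N}g_{ij}$, $\beta^\sigma_{i0}=0$, and
\[
\Delta(r,s)=(1+\beta^l)^r(1+\beta^h)^s-(\beta^l)^r(\beta^h)^s.
\]
Under Assumption~\ref{a:concave}, $\Delta(r,s)>0$ if and only if $\lambda_l^r\lambda_h^s<1$. A \emph{selection} is a map $\varphi:A\to N\cup\{0\}$ with $g_{i\varphi(i)}>0$ for all $i\in A$. Its cycles are disjoint cycles of the network. Such a cycle $C$ has $r_C\ge1$ links to a lower-ranked individual and $s_C\ge1$ links to a higher-ranked one.

\begin{lemma}\label{l:minor}
Let $A_\varphi$ be the set of members of $A$ that lie on no cycle of $\varphi$. Then
\begin{equation}\label{e:minor}
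\det\J_\sigma[A]=\sum_{\varphi}\ \prod_{i\in A}g_{i\varphi(i)}\prod_{i\in A_\varphi}\big(1+\beta^\sigma_{i\varphi(i)}\big)\prod_{C\text{ cycle of }\varphi}\Delta(r_C,s_C),
\end{equation}
where the sum runs over all selections.
\end{lemma}

\begin{proof}
With the convention $\e_j=\zero$ for $j\notin A$, row $i$ of $\J_\sigma[A]$ is
\[
\sum_{j\in N\cup\{0\}}g_{ij}\big[(1+\beta^\sigma_{ij})\e_i-\beta^\sigma_{ij}\e_j\big]'.
\]
By multilinearity, $\det\J_\sigma[A]=\sum_\varphi\big(\prod_{i\in A}g_{i\varphi(i)}\big)\det\mathbf M_\varphi$, where row $i$ of $\mathbf M_\varphi$ is the bracket with $j=\varphi(i)$. If $i$ is not the image of any remaining index, column $i$ of $\mathbf M_\varphi$ contains only its diagonal entry $1+\beta^\sigma_{i\varphi(i)}$. Expand along that column, delete $i$, and repeat. The process stops when $\varphi$ permutes the remaining indices, that is, when exactly $A_\varphi$ has been deleted. What remains has one diagonal block for each cycle $C$. The determinant of that block is $\prod_{i\in C}(1+\beta^\sigma_{i\varphi(i)})-\prod_{i\in C}\beta^\sigma_{i\varphi(i)}=\Delta(r_C,s_C)$.
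\end{proof}

\paragraph{Step 1: Positive minors imply that the game is well posed.}
We use the Brouwer degree \citep[Section~2.1]{fp}. It is invariant under homotopies that avoid the target on the boundary, locally constant in the target, and additive over disjoint open sets containing all preimages. At a regular value, it is the sum of the signs of the Jacobian determinants at the preimages.

Let $\Pi$ be the projection onto $Y_1\times\dots\times Y_n$, and define
\[
\bH_t(\y)=\y-\Pi\big(\al+t(\y-\F(\y))\big),\qquad t\in[0,1].
\]
By concavity, the equilibria are the zeros of $\bH_1$. Coordinate $i$ of $\bH_t(\y)$ is either $(1-t)y_i+tF_i(\y)-\alpha_i$ or $y_i$ minus an endpoint of $Y_i$. Hence $\bH_t(\y)$ always equals one of finitely many expressions $\mathbf B_k(t)\y+\mathbf b_k$. Each $\mathbf B_k(t)$ takes its rows in some set $A$ from some matrix $(1-t)\I+t\J_\sigma$, and its other rows from $\I$. Therefore
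\[
\det\mathbf B_k(t)=\sum_{A'\subseteq A}(1-t)^{|A|-|A'|}\,t^{|A'|}\det\J_\sigma[A']>0.
\]
Every zero of $\bH_t$ has the form $-\mathbf B_k(t)^{-1}\mathbf b_k$. The zeros are thus finite in number and bounded uniformly in $t$. Since $\bH_0$ is a translation, $\bH_1$ has degree one at $\zero$ on a large ball. In particular, an equilibrium exists.

Let $\mathcal N$ be the set where two distinct affine maps in the list for $t=1$ agree. It is closed, and both $\mathcal N$ and $\bH_1(\mathcal N)$ have measure zero. Outside $\mathcal N$, the continuous map $\bH_1$ is locally affine with positive determinant. Let $\y^*$ be a zero, and let $O$ be an open ball around it whose closure contains no other zero. There are points outside $\mathcal N$ arbitrarily close to $\y^*$, and $\bH_1$ is open near each of them. So $\bH_1(O)\setminus\bH_1(\mathcal N)$ contains points arbitrarily close to $\zero$. The degree on $O$ at such a point is its number of preimages in $O$, which is at least one. Thus every zero contributes at least one to a total degree of one, and the zero is unique.

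\paragraph{Step 2: Positive minors are necessary.}
A real square matrix $\J$ with a nonpositive principal minor admits a vector $\mathbf d\ne\zero$ such that $d_i(\J\mathbf d)_i\le0$ for all $i$ \citep{fiedler}. Suppose this applies to $\J_\sigma$. Choose $\y\in\mathcal C_\sigma$ and scale $\mathbf d$ so that $\y+\mathbf d\in\mathcal C_\sigma$. Let $\al=\F(\y)$, and let $Y_i$ have endpoints $y_i$ and $y_i+d_i$. Then $\y$ is an equilibrium. At $\y+\mathbf d$, the marginal utility of $i$ is $-(\J_\sigma\mathbf d)_i$. It is nonnegative if $d_i>0$, when $i$ is at her upper bound, and nonpositive if $d_i<0$, when she is at her lower bound. So $\y+\mathbf d$ is a second equilibrium. This completes part (i).

\paragraph{Step 3: The cycle condition.}
Under \eqref{e:cycle}, every term of the nonempty sum \eqref{e:minor} is positive, and part (i) applies.

Conversely, suppose that $\Delta(r,s)\le0$ and that $\mathcal D$ has a cycle of length $r+s$. Choose $\sigma$ so that the ranking falls along $r$ consecutive links of the cycle and rises along the other $s$. Give weight $t\in[0,1]$ to the links of the cycle and weight zero to all others. Then
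\[
\det\J_\sigma=(1+t\beta^l)^r(1+t\beta^h)^s-t^{r+s}(\beta^l)^r(\beta^h)^s.
\]
This equals $1$ at $t=0$ and $\Delta(r,s)$ at $t=1$, so it vanishes for some $t$. For that $t$, the map $\F$ is constant on a segment in $\mathcal C_\sigma$. If $\al$ is this constant value, every point of the segment is an equilibrium of the unrestricted game. \qed

\subsection{Proof of Proposition~\ref{p:regions}}\label{x:regions}

\paragraph{Part (i).}
In case (a), $|\lambda_l|\le1$ and $|\lambda_h|\le1$, with at least one strict inequality. In case (b), $\lambda_l\lambda_h=0$. Either way, \eqref{e:cycle} holds for every graph.

For the converse, first let $\beta^l\le-1$. Take $n=2$, $g_{12}=1$, $g_{21}=0$, and $\al=(1,0)'$. Individual 2 chooses zero, after which $U_1\ge y_1$ for all $y_1\ge0$. There is no equilibrium. The case $\beta^h\le-1$ is symmetric.

Now let Assumption~\ref{a:concave} hold while (a) and (b) fail. One possibility is $\lambda_l=\lambda_h=-1$, and then $\Delta(1,1)=0$. Otherwise one of $\lambda_l,\lambda_h$ is below $-1$ and the other is nonzero. A large even exponent on the former and the exponent two on the latter give $\Delta(r,s)\le0$. Take a cycle of length $r+s$, ranked and weighted as in Step 3 above. Add an isolated individual, ranked last, to whom each member of the cycle gives weight $1-t$. The network is row-normalized, and
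\[
\det\J_\sigma=(1+\beta^l)^r\big(1+t\beta^h+(1-t)\beta^l\big)^s-t^{r+s}(\beta^l)^r(\beta^h)^s.
\]
This is positive at $t=0$ and nonpositive at $t=1$. As before, some $t$ and $\al$ give a continuum of equilibria.

\paragraph{Part (ii).}
For a mutual pair with unit weights, $\det\J_\sigma=1+\beta^l+\beta^h$, which proves necessity. For sufficiency, the hypotheses imply $|\beta^l|\le1+\beta^h$ and $|\beta^h|\le1+\beta^l$, with at least one strict inequality. Hence $|\beta^l|^r|\beta^h|^s<(1+\beta^h)^r(1+\beta^l)^s$ for all $r,s\ge1$, and so
\[
\Delta(r,s)+\Delta(s,r)>0.
\]
In particular, $\Delta(1,1)>0$. In an undirected network, reversing a cycle $C$ of a selection gives another selection. It leaves the first two products in \eqref{e:minor} unchanged and exchanges $r_C$ and $s_C$. Group the selections that differ only in the orientation of their cycles. The sum over a group is a positive number multiplied by $\Delta(1,1)$ for each cycle of length two and by $\Delta(r_C,s_C)+\Delta(s_C,r_C)$ for each longer cycle. All principal minors are therefore positive. \qed

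\subsection{Proof of Proposition~\ref{p:id}}\label{x:id}

The proof uses three lemmas.

\begin{lemma}\label{l:inverse}
If the game is well posed on $\G$, then $\F$ is a bijection of $\R^n$. Its inverse is Lipschitz and positively homogeneous, and $\F^{-1}(\al+t\one)=\F^{-1}(\al)+t\one$ for all $t\in\R$. The matrix $\I+\beta\bL$ is invertible.
\end{lemma}

\begin{proof}
The equilibria of the unrestricted game are the solutions of $\F(\y)=\al$, so $\F$ is a bijection. Homogeneity and the translation property are inherited from \eqref{e:F}. The closed convex cones $\J_\sigma\overline{\mathcal C}_\sigma$ cover $\R^n$, and $\F^{-1}=\J_\sigma^{-1}$ on each. Any segment splits into finitely many pieces, each contained in one cone, so $\max_\sigma\|\J_\sigma^{-1}\|$ is a Lipschitz constant. Finally, $(\I+\beta\bL)\y=\zero$ implies $\F(\y)=\F(-\y)$, and thus $\y=\zero$.
\end{proof}

In particular, $\E\|\y\|$ is finite. Consider the following equation in nonrandom $(p,q,\boldsymbol\rho)$:
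\begin{equation}\label{e:null}
p\,\E\bL\y+q\,\E\bS(\y)=\bR\boldsymbol\rho\quad\text{almost surely.}
\end{equation}

\begin{lemma}\label{l:rank}
Let Assumption~\ref{a:data}(i) hold and let $\E\ep=\zero$. The parameter vector is identified if and only if \eqref{e:null} has only the zero solution. The difference $\beta^h-\beta^l$ is identified if and only if every solution has $q=0$.
\end{lemma}

\begin{proof}
Let $(\beta+p,\delta+q,\ga+\boldsymbol\rho)$ be an admissible parameter vector, with map $\tilde\F$. Since $\tilde\F$ is a bijection, this vector reproduces the data exactly when its error has the same joint distribution with $(\X,\G)$ as
\[
\tilde\F(\y)-\bR(\ga+\boldsymbol\rho)=\ep+p\bL\y+q\bS(\y)-\bR\boldsymbol\rho.
\]
This error has conditional mean zero if and only if \eqref{e:null} holds. Because $\mathcal B$ is open, a small multiple of any solution of \eqref{e:null} gives an admissible vector.
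\end{proof}

The last lemma concerns the noiseless game and is the core of the argument.

\begin{lemma}\label{l:core}
Let $\G\one=\one$ and let the game be well posed on $\G$. Let $\Ga=u\I+v\G$ and $\y(\x)=\F^{-1}(\Ga\x)$. Suppose that scalars $p,q,a$ satisfy
\begin{equation}\label{e:core}
p\,\bL\y(\x)+q\,\bS(\y(\x))=a\,\bL\x\qquad\text{for all }\x\in\{\pm\e_1,\dots,\pm\e_n\}.
\end{equation}
\begin{enumerate}
\item If $a\ne0$, then $q=0$. If also $\delta\ne0$, then $\G$ is a disjoint union of mutual pairs.
\item If $a=0$ and $\bL\Ga\ne\zero$, then $p=q=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a nonempty set of individuals \emph{closed} if no link leaves it, and call a minimal closed set a \emph{class}. The classes are the recurrent classes of the stochastic matrix $\G$. They are disjoint, each has at least two members, and every closed set contains one. Each class $C$ carries a vector $\boldsymbol\pi$ that is positive on $C$, is zero elsewhere, and satisfies $\boldsymbol\pi'\bL=\zero'$. For any vector $\mathbf z$, the entries of $\bL\mathbf z$, $\bS(\mathbf z)$, and $\Ga\mathbf z$ on $C$ depend only on the entries of $\mathbf z$ on $C$. If $\mathbf z$ is constant on $C$, the first two vanish there, and $\F(\mathbf z)=\mathbf z$ on $C$.

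We use the following maximum principle. If the maximizers of $\mathbf z$ over a closed set do not themselves form a closed set, then one of them has no higher friend and at least one strictly lower friend. The same reasoning applies to minimizers. Consider the two statements
\[
\text{(M+)}\ \ (\bL\mathbf z)_k=S_k(\mathbf z)>0\text{ for some }k,\qquad
\text{(M$-$)}\ \ {-(\bL\mathbf z)_k}=S_k(\mathbf z)>0\text{ for some }k.
\]
If $\mathbf z$ is not constant on a class, both hold with $k$ in that class. If $\mathbf z$ vanishes on all classes, a positive entry implies (M+) and a negative entry implies (M$-$). In particular, a solution of $\bL\h=\zero$ is constant on each class, and it is zero if it vanishes on all classes.

\smallskip
\noindent\emph{Part (i).} Take a class $C$, a member $j\in C$, and $\x=\e_j$. Entry $j$ of the right side of \eqref{e:core} is $a\ne0$. So $\y(\x)$ is not constant on $C$, and $\boldsymbol\pi'\bS(\y(\x))>0$. Multiplying \eqref{e:core} by $\boldsymbol\pi'$ gives $q=0$. It follows that $p\ne0$.

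Put $\kappa=a/p\neq0$ and $\h(\x)=\y(\x)-\kappa\x$. For every $\x$ in \eqref{e:core} we have $\bL\h(\x)=\zero$, so $\h(\x)$ is constant on each class. Consequently,
\begin{equation}\label{e:class}
\Ga\x=\F\big(\kappa\x+\h(\x)\big)=\kappa(\I+\beta\bL)\x+\delta|\kappa|\,\bS(\x)+\h(\x)\quad\text{on each class.}
\end{equation}
Now let $\delta\ne0$. For $j\in C$, adding \eqref{e:class} for $\x=\e_j$ and $\x=-\e_j$ shows that $\bS(\e_j)$ is constant on $C$. But $S_j(\e_j)=1$, while $S_k(\e_j)=g_{kj}$ for $k\ne j$. Hence $g_{kj}=1$ for all distinct $k,j\in C$. As rows sum to one, $C$ is a mutual pair.

Suppose that some $i$ belongs to no class, and let $\x=\pm\e_i$. Then $\x$ vanishes on all classes, and by \eqref{e:class} so does $\h(\x)$. Hence $\h(\x)=\zero$, which means $\F(\pm\kappa\e_i)=\pm\Ga\e_i$. Adding these two equations gives $2\delta|\kappa|\bS(\e_i)=\zero$, contradicting $S_i(\e_i)=1$. So the pairs cover $N$.

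\smallskip
\noindent\emph{Part (ii).} Suppose $(p,q)\ne(0,0)$. By \eqref{e:core}, (M+) for any of the vectors $\y(\x)$ forces $p=-q$, and (M$-$) for any of them forces $p=q$. These cannot both occur. Hence every $\y(\x)$ is constant on each class, where it therefore equals $\Ga\x$. Each column of $\Ga$ is thus constant on each class, and the rows of $\bL\Ga$ indexed by members of classes vanish. Since $\bL\Ga\ne\zero$, some individual $i$ belongs to no class.

For a link $k\to j$ inside a class, constancy of column $j$ gives $u=vg_{kj}$. As $\Ga\ne\zero$, it follows that $u\ne0$. The vectors $\y^+=\y(\e_i)$ and $\y^-=\y(-\e_i)$ are therefore nonzero, and they vanish on all classes. Because (M+) and (M$-$) cannot both occur, all nonzero entries of these two vectors have a common sign $\tau\in\{-1,1\}$, and $p=-\tau q\ne0$. Equation \eqref{e:core} becomes $\bS(\y^\pm)=\tau\bL\y^\pm$. The sum $\mathbf z=\y^++\y^-$ is nonzero and satisfies, entry by entry,
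\[
\tau\bL\mathbf z\le\bS(\mathbf z)\le\bS(\y^+)+\bS(\y^-)=\tau\bL\mathbf z.
\]
So equality holds throughout, and $\F(\mathbf z)=\F(\y^+)+\F(\y^-)=\zero=\F(\zero)$. This contradicts the injectivity of $\F$.
\end{proof}

We now prove the proposition. Let $(p,q,\boldsymbol\rho)$ solve \eqref{e:null}, and let $a$ and $b$ be the entries of $\boldsymbol\rho$ that multiply $\x$ and $\G\x$.

\paragraph{Step 1: Equation \eqref{e:core} holds for almost every network.}
Fix $Z$ outside a null set, and define $\Psi(\al)=p\bL\F^{-1}(\al)+q\bS(\F^{-1}(\al))$. By Lemma~\ref{l:inverse}, $\Psi$ is Lipschitz, positively homogeneous, and unchanged when a multiple of $\one$ is added to its argument. The vector $\al-\Ga\x-\ep$ depends only on $Z$. By Assumption~\ref{a:support}(iii), $\E\Psi(\al)-\Psi(\Ga\x)$ is therefore bounded in $\x$. The vector $\bR\boldsymbol\rho-(a\I+b\G)\x$ also depends only on $Z$. So \eqref{e:null} yields a finite constant $K(Z)$ such that
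\[
\|\Psi(\Ga\x)-(a\I+b\G)\x\|\le K(Z)
\]
for almost every $\x$ given $Z$. By continuity, the bound holds on the conditional support, and hence on $\mathcal X^n$.

Choose $t_0,t_1,\ldots\in\mathcal X$ and $\tau\in\{-1,1\}$ with $\tau t_m\to\infty$. For $A\subseteq N$, with indicator vector $\one_A$, apply the bound at $t_m\one_A+t_0\one_{N\setminus A}$. Dividing by $|t_m|$ and letting $m\to\infty$ gives
\[
\Psi(\Ga\x)=(a\I+b\G)\x\qquad\text{for }\x=\tau\one_A,\ A\subseteq N.
\]
For $A=N$ the left side is zero, because $\Ga\one$ is a multiple of $\one$. Thus $b=-a$, and the right side is $a\bL\x$. Both sides are now unchanged when a multiple of $\one$ is added to $\x$. The choices $A=\{j\}$ and $A=N\setminus\{j\}$ then give the identity at $\tau\e_j$ and $-\tau\e_j$. This is \eqref{e:core}.

\paragraph{Step 2: Identification.}
If $a=0$, apply Lemma~\ref{l:core}(ii) on the event $\bL\Ga\ne\zero$, which has positive probability. It gives $p=q=0$, and Assumption~\ref{a:data}(iii) then gives $\boldsymbol\rho=\zero$. If $a\ne0$, Lemma~\ref{l:core}(i) gives $q=0$. So $q=0$ in all cases, which proves part (i). Part (iii) follows, since every vector observationally equivalent to a symmetric one is itself symmetric. If $\delta\ne0$ and chains occur with positive probability, Lemma~\ref{l:core}(i) excludes $a\ne0$. Only the zero solution remains, which proves sufficiency in part (ii).

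\paragraph{Step 3: A chain is necessary.}
Suppose that $\G$ is almost surely a disjoint union of mutual pairs. Then $\bL^2=2\bL$ and $\bL\G=-\bL$. Moreover, $\bL\bS(\y)=\zero$, because the two members of a pair have the same value of $S_i$. Multiplying $\F(\y)=\al$ by $\bL$ and taking expectations gives
\[
(1+2\beta)\,\E\bL\y=(\X-\G\X)(\ga_1-\ga_2).
\]
The number $1+2\beta$ is an eigenvalue of the invertible matrix $\I+\beta\bL$. Hence \eqref{e:null} has a solution with $p\ne0$. \qed

\subsection{Proof of Proposition~\ref{p:bounded}}\label{x:bounded}

Let $\boldsymbol\mu=(\I+\beta\bL)^{-1}\bR\ga$. This vector is bounded, because $\I+\beta\bL=(1+\beta)\I-\beta\G$ and $|\beta|<1+\beta$. Since $n$ is also bounded, there is a constant $K>0$ such that $|\mu_i-\mu_j|\le3K/(n+1)$ for all $i,j$, almost surely. Given $(\X,\G)$, draw a uniform permutation $\omega$ of $N$ and set
\[
\xi_i=\frac{3K}{n+1}\Big(\omega(i)-\frac{n+1}{2}\Big),\qquad
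\y=\boldsymbol\mu-\delta K\one+\boldsymbol\xi,\qquad
\ep=\F(\y)-\bR\ga.
\]
The error $\ep$ is bounded, and $\y$ is the equilibrium it generates.

For $i\ne j$, the variable $\xi_i-\xi_j$ is symmetric about zero, and its absolute value is at least $|\mu_i-\mu_j|$. We have $|t+w|+|t-w|=2|w|$ whenever $|w|\ge|t|$, and $\E|\omega(i)-\omega(j)|=(n+1)/3$. Therefore $\E|y_i-y_j|=\E|\xi_i-\xi_j|=K$, and $\E\bS(\y)=K\one$. It follows that
\[
\E\F(\y)=\bR\ga-\delta K\one+\delta K\one=\bR\ga,
\]
so $\E\ep=\zero$. The identity $\E\bS(\y)=K\one$ is a solution of \eqref{e:null} with $q=1$, and Lemma~\ref{l:rank} applies. \qed

\subsection{Proof of Proposition~\ref{p:smooth}}\label{x:smooth}

Let tildes denote an observationally equivalent structure. Fix $(\X,\G)$ outside a null set.

\paragraph{Step 1: The map $\tilde\F\circ\F^{-1}$ is linear.}
On the cone $\mathcal K_\sigma=\J_\sigma\overline{\mathcal C}_\sigma$, this map equals $\T_\sigma=\tilde\J_\sigma\J_\sigma^{-1}$, whose determinant is positive by Proposition~\ref{p:eq}(i). The two structures give the same density of $\y$, so
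\begin{equation}\label{e:density}
f(\al)=\det(\T_\sigma)\,\tilde f(\T_\sigma\al)
\end{equation}
almost everywhere on $\mathcal K_\sigma$. Both sides are continuously differentiable on $\R^n$, and $\mathcal K_\sigma$ is the closure of its interior. Hence their values and their gradients agree on all of $\mathcal K_\sigma$.

Let $\sigma$ and $\sigma'$ differ by exchanging two consecutively ranked individuals. The image under $\F$ of the common facet of $\overline{\mathcal C}_\sigma$ and $\overline{\mathcal C}_{\sigma'}$ is a convex cone $\Phi\subseteq\mathcal K_\sigma\cap\mathcal K_{\sigma'}$ of dimension $n-1\geq1$. Let $\boldsymbol\nu\ne\zero$ be normal to it. The matrices $\T_\sigma$ and $\T_{\sigma'}$ agree on $\Phi$, so $\T_{\sigma'}=\T_\sigma(\I+\mathbf v\boldsymbol\nu')$ for some vector $\mathbf v$.

By Assumption~\ref{a:smooth}(ii), $f$ is positive at some point of $\Phi$. Comparing \eqref{e:density} for $\sigma$ and $\sigma'$ at that point gives $\det\T_\sigma=\det\T_{\sigma'}$, that is, $\boldsymbol\nu'\mathbf v=0$. Comparing gradients then gives
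\[
\nabla f(\al)'=\nabla f(\al)'(\I+\mathbf v\boldsymbol\nu'),\quad\text{and so}\quad\nabla f(\al)'\mathbf v=0,\qquad\text{for all }\al\in\Phi.
\]
If $\mathbf v\ne\zero$, then $\Phi$ contains a segment in the direction $\mathbf v$, and $f$ is constant on it. This is excluded, so $\T_\sigma=\T_{\sigma'}$. Such exchanges connect all rankings. Hence $\tilde\F=\T\F$ for a single matrix $\T$.

\paragraph{Step 2: Identification.}
The odd and even parts of $\tilde\F=\T\F$ are $\I+\tilde\beta\bL=\T(\I+\beta\bL)$ and $\tilde\delta\bS(\mathbf z)=\delta\T\bS(\mathbf z)$. By Lemma~\ref{l:inverse}, $\T=(\I+\tilde\beta\bL)(\I+\beta\bL)^{-1}$, and the two factors commute. Multiplying the even part by $\I+\beta\bL$ gives
\begin{equation}\label{e:even}
\big[(\tilde\delta-\delta)\I+(\tilde\delta\beta-\delta\tilde\beta)\bL\big]\bS(\mathbf z)=\zero\qquad\text{for all }\mathbf z\in\R^n.
\end{equation}
Suppose that $\G$ has a chain $k\to i\to j$. The matrix in brackets annihilates
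\[
\mathbf w=\tfrac12\big[\bS(\e_i)+\bS(\e_j)-\bS(\e_i+\e_j)\big]=g_{ij}\e_i+g_{ji}\e_j.
\]
We have $w_k=0$ and $(\bL\mathbf w)_k=-g_{ki}g_{ij}-g_{kj}g_{ji}<0$, so $\tilde\delta\beta=\delta\tilde\beta$. Since $\mathbf w\ne\zero$, it follows that $\tilde\delta=\delta$. If $\delta\ne0$, then also $\tilde\beta=\beta$. This proves part (i).

If $\G\one=\one$, take a class and its vector $\boldsymbol\pi$ as in the proof of Lemma~\ref{l:core}. Multiplying \eqref{e:even} by $\boldsymbol\pi'$, with $\mathbf z$ not constant on the class, gives $\tilde\delta=\delta$ whether or not there is a chain.

\paragraph{Step 3: Necessity.}
Let $\G\one=\one$. Suppose that $\delta=0$, or that $\G$ is almost surely a disjoint union of mutual pairs. In both cases $\delta\bL\bS(\mathbf z)=\zero$ for all $\mathbf z$. Keep $\tilde\delta=\delta$ and choose an admissible $\tilde\beta\ne\beta$. The invertible matrix $\T=(\I+\tilde\beta\bL)(\I+\beta\bL)^{-1}$ fixes $\delta\bS(\mathbf z)$, so $\tilde\F=\T\F$. The productivities $\T\al$ satisfy Assumption~\ref{a:smooth} and generate the same outcomes under $(\tilde\beta,\tilde\delta)$. Hence $(\beta^l,\beta^h)$ is not identified. \qed

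\end{document}
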